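# INERTIAL THREE-OPERATOR SPLITTING WHEN ONLY THE SUM IS STRONGLY MONOTONE

Claude

*Autonomous unpublished manuscript*

## Abstract

The inertial splitting method of Dong and Zhu for $0\in C(x)+A(x)+B(x)$ converges strongly when $A$ or $B$ is uniformly monotone. We ask what remains true when only the sum has this property. Under the Attouch–Brezis condition on the domains of $A$ and $B$, strong convergence persists. If the sum is moreover strongly monotone, the errors are fourth-power summable and weighted averages converge at the rate $O(k^{-1/2})$. The exponent four is exact: for the standard scalar metrics, every nonincreasing fourth-power summable sequence lies below the errors on some such problem in $\ell^2$. Maximality of the sum cannot replace the domain condition. In every infinite-dimensional Hilbert space and for every admissible choice of parameters, including that of the classical Douglas–Rachford method, we construct two subdifferentials whose sum is the identity plus the normal cone of a hyperplane, and a starting point from which convergence is only weak.

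**Keywords:** Monotone inclusions · Splitting method · Strong convergence · Constraint qualification · Rate of convergence

**Mathematics Subject Classification:** 47H05 · 47J25 · 65K15

## 1 Introduction

In infinite-dimensional Hilbert spaces, conditions under which splitting methods converge in norm have been sought since the work of Lions and Mercier (1979). The examples of Bùi and Combettes (2020) and Bùi et al. (2026) show that the Douglas–Rachford method does need such a condition.

This article is concerned with the inclusion

$$0\in S(x),\qquad S:=C+A+B, \tag{1}$$

in a real Hilbert space $\mathcal H$, where $A,B$ are maximal monotone and $C$ is cocoercive. Dong and Zhu (2022) equipped the method of Davis and Yin (2017) for (1) with two metrics and with an inertial term in the style of Alvarez and Attouch (2001). They proved that its iterates $x^k$ converge weakly to a solution $x^*$, and strongly if $A$ or $B$ is uniformly monotone.

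This hypothesis depends on how the problem has been split. Suppose that $A$ is the normal cone of a subspace and that $B$ is strongly monotone only on that subspace. Then $S$ is strongly monotone, although neither summand need be uniformly monotone. The hypothesis can also fail for the primal–dual reformulation in Section 6 of Dong and Zhu (2022), even if the original problem is strongly monotone. We therefore ask:

*Is it enough that the sum $S$ be uniformly, or strongly, monotone?*

The difficulty is that the method evaluates $A$ and $B$ at different points, so it need not produce any point of the graph of $S$. The answer involves the following condition, of the type introduced by Attouch and Brezis (1986):

$$\operatorname{cone}(\operatorname{dom}B-\operatorname{dom}A)\ \text{ is a closed linear subspace.} \tag{2}$$

For solvable problems and for the parameters allowed by Dong and Zhu (Assumption 3.1 below), we prove three results.

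1. Under (2), uniform monotonicity of $S$ implies strong convergence. If $S$ is strongly monotone, then $\sum_k\|x^k-x^*\|^4<\infty$, and weighted averages have error $O(k^{-1/2})$ (Theorem 4.1).
2. Fourth-power summability is the exact answer in this class, already for scalar metrics and an everywhere defined $B$ (Theorem 5.1). Thus the worst-case exponent of the best iterate is $1/4$, whereas a strongly monotone summand guarantees $1/2$.
3. Without (2), strong convergence can fail in every infinite-dimensional space, even if $C=0$, $A$ and $B$ are subdifferentials, and $S$ is both maximal and strongly monotone (Theorem 5.2).

Sect. 2 collects the tools, and Sect. 3 recalls the method. The positive results are proved in Sect. 4, and the two examples are constructed in Sect. 5. Sect. 6 relates them to earlier work. Sect. 7 treats linearly composed inclusions, and Sect. 8 concludes.

## 2 Preliminary Results

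This section fixes the notation and records two lemmas.

Operators are identified with their graphs, and $\rightharpoonup$ denotes weak convergence. We write $\|x\|_M^2:=\langle x,Mx\rangle$ and $\operatorname{cone}X:=\bigcup_{\lambda>0}\lambda X$. For a closed convex set $X$, the indicator function, the normal cone and the projection are $\delta_X$, $N_X$ and $P_X$. The conjugate of a function $f$ is $f^*$. The letter $K$ denotes constants that do not depend on the iteration index and may change from line to line.

**Definition 1** An operator $C:\mathcal H\to\mathcal H$ is *$c$-cocoercive*, where $c>0$, if $\langle x-x',Cx-Cx'\rangle\ge c\|Cx-Cx'\|^2$ for all $x,x'$. For $C=0$ we also allow $c=+\infty$, with $1/c:=0$.

**Definition 2** An operator $S$ is *uniformly monotone* if
$$\langle x-x',s-s'\rangle\ge\phi(\|x-x'\|)\qquad\text{for all }(x,s),(x',s')\in S,$$
where $\phi:[0,\infty)\to[0,\infty)$ is increasing and vanishes only at $0$. It is *$\mu$-strongly monotone* if one can take $\phi(t)=\mu t^2$ with $\mu>0$.

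**Definition 3** An operator $S$ is *demiregular at its zero* $x^*$ if $(x_n,s_n)\in S$, $x_n\rightharpoonup x^*$ and $s_n\to0$ together imply $x_n\to x^*$.

The last notion comes from Attouch et al. (2010). A uniformly monotone operator is demiregular at its zero, since $\phi(\|x_n-x^*\|)\le\langle x_n-x^*,s_n\rangle\to0$.

We shall also use the *characteristic operator*
$$T(x,u,v):=(Ax+u+v)\times(B^{-1}u-x)\times(C^{-1}v-x),$$
which is maximal monotone (Dong and Zhu 2022, Lemma 2.1).

**Lemma 2.1** (Baillon 1978) *On every infinite-dimensional real Hilbert space there are a closed proper convex function $\psi$ with $\min\psi=\psi(0)=0$, a number $\delta>0$ and a Lipschitz curve $u(s)$, $s\ge0$, such that*
$$-u'(s)\in\partial\psi(u(s))\ \text{a.e.},\qquad \int_0^\infty\|u'\|^2<\infty,\qquad \|u(s)\|\ge\delta,\qquad u(s)\rightharpoonup0\ \ (s\to\infty).$$

Baillon constructs a subgradient trajectory in $\ell^2$ that converges weakly but not strongly to a minimizer. To obtain the form above, translate that minimizer to $0$ and restart the trajectory at a positive time. The regularity of $u$ is then standard (Brezis 1973, Chapter III), and $\|u(s)\|$ is nonincreasing. In a larger space, compose $\psi$ with the projection onto a copy of $\ell^2$.

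The next lemma is stated with a linear composition for use in Sect. 7. For $Q=I$ and $q=0$, its hypothesis is (2). It is an estimate of the kind used to study the stability of sums in graph distance (Attouch et al. 1993; Pennanen et al. 2003), and the uniform boundedness argument in its proof is classical.

**Lemma 2.2** *Let $A$ and $B$ be maximal monotone on real Hilbert spaces $\mathcal H$ and $\mathcal G$, let $C$ be cocoercive on $\mathcal H$, let $Q:\mathcal H\to\mathcal G$ be bounded and linear, and let $q\in\mathcal G$. Assume that*
$$V:=\operatorname{cone}(\operatorname{dom}B+q-Q\operatorname{dom}A)\ \text{ is a closed linear subspace.} \tag{3}$$
*Then $S:=C+A+Q^*B(Q\,\cdot-q)$ is maximal monotone, and for every $R>0$ there is a $K$ with the following properties.*

*(i) Every $(x,s)\in S$ with $\|x\|,\|s\|\le R$ has a representation $s=Cx+a+Q^*b$ with $a\in Ax$, $b\in B(Qx-q)$ and $\|a\|,\|b\|\le K$.*

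*(ii) Let $(x,a)\in A$ and $(y,b)\in B$, where all four vectors have norm at most $R$, and put $s:=Cx+a+Q^*b$. Then some $(\tilde x,\tilde s)\in S$ satisfies*
$$\|x-\tilde x\|^2=\|s-\tilde s\|^2\le K\|Qx-q-y\|.$$

*Proof* Maximality under (3) is the sum theorem in Bauschke and Combettes (2017, Sect. 25.1), applied to $C+A$ and $B(\cdot-q)$.

(i) Consider all representations $s=Cx+a+Q^*b$ of all the pairs in question. For fixed $(x_0,a_0)\in A$ and $(y_0,b_0)\in B$, adding the two monotonicity inequalities gives
$$\langle y_0+q-Qx_0,b\rangle\le\langle x-x_0,s-Cx-a_0\rangle-\langle Qx-q-y_0,b_0\rangle.$$
The right-hand side is bounded. Hence $\langle v,b\rangle$ is bounded above for each $v\in V$. Since $V$ is a closed subspace, the uniform boundedness principle bounds $P_Vb$.

The vector $n:=b-P_Vb$ is orthogonal to $\operatorname{dom}B-\operatorname{dom}B$ and to $Q(\operatorname{dom}A-\operatorname{dom}A)$, because both sets lie in $V$. By maximality, $b-n\in B(Qx-q)$ and $a+Q^*n\in Ax$. This is the required representation.

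(ii) Put $\tilde x:=(I+S)^{-1}(x+s)$ and $\tilde s:=x+s-\tilde x$. These pairs form a bounded subset of $S$, so (i) gives $\tilde s=C\tilde x+\tilde a+Q^*\tilde b$ with $\tilde b$ bounded. Monotonicity of $C+A$, and then of $B$, yields
$$-\|x-\tilde x\|^2=\langle x-\tilde x,s-\tilde s\rangle\ge\langle Qx-Q\tilde x,b-\tilde b\rangle\ge\langle Qx-q-y,b-\tilde b\rangle.$$
The Cauchy–Schwarz inequality finishes the proof. ∎

## 3 Method

We now recall the method of Dong and Zhu (2022), together with the conditions under which we study it.

**Assumption 3.1**

(i) $A$ and $B$ are maximal monotone, $C$ is $c$-cocoercive, and (1) has a solution.

(ii) The bounded linear operators $J$, $M$ and $D_0:=J-\frac1{4c}I$ are self-adjoint and strongly monotone.

(iii) For some $\varepsilon>0$ and all $k\ge0$, we have $1<\theta_k\le2$, $0=t_0\le t_k\le t_{k+1}$ and
$$\theta_k-1-(\theta_k+\theta_{k+1}-1)t_{k+1}-(2-\theta_{k+1})t_{k+1}^2\ge\varepsilon. \tag{4}$$

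Solving (4) for $t_{k+1}$ gives the inertial bounds of Dong and Zhu. It also shows that $t_{k+1}\le(\theta_k-1)/\theta_k\le1/2$.

**Algorithm 3.1**

**Step 0.** Take $z^{-1}=z^0\in\mathcal H$ and $k=0$.

**Step 1.** Put $\hat z^k:=z^k+t_k(z^k-z^{k-1})$, and find $x^k,y^k$ from
$$(J+A)(x^k)\ni J\hat z^k,\qquad (J+B)(y^k)\ni2Jx^k-J\hat z^k-Cx^k.$$

**Step 2.** With $r^k:=x^k-y^k$, put
$$\gamma_k:=\frac{2\|r^k\|_{D_0}^2}{\theta_k\|Jr^k\|_{M^{-1}}^2},\qquad z^{k+1}:=\hat z^k-\gamma_kM^{-1}Jr^k.$$
Increase $k$ by one and return to Step 1.

The steps $\gamma_k$ lie in an interval $[\gamma_-,\gamma_+]\subset(0,\infty)$ determined by $J,M,c$. If $r^k=0$, then $\gamma_k$ does not affect the iterates and may be any number in this interval. For the *scalar metrics* $J=M=\alpha^{-1}I$ with $0<\alpha<4c$,
$$\gamma_k=2\theta_k^{-1}\Big(1-\frac{\alpha}{4c}\Big)\le2. \tag{5}$$
The classical Douglas–Rachford method is the further special case $C=0$, $c=+\infty$, $\theta_k\equiv2$, $t_k\equiv0$.

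Throughout, we write
$$d^k:=z^k-z^{k-1},\qquad a^k:=J(\hat z^k-x^k)\in Ax^k,\qquad b^k:=Jr^k-a^k-Cx^k\in By^k. \tag{6}$$
The update can then be expressed as
$$d^{k+1}=t_kd^k-\gamma_kM^{-1}Jr^k. \tag{7}$$

## 4 Convergence properties

Here we prove the positive results. Assumption 3.1 is in force throughout. The first step extends the basic inequality of Dong and Zhu (2022, Lemma 4.3) from the zeros of $S$ to its whole graph.

**Lemma 4.1** *Let $\tilde a\in A\tilde x$ and $\tilde b\in B\tilde x$. Put $\tilde s:=C\tilde x+\tilde a+\tilde b$ and $\tilde z:=\tilde x+J^{-1}\tilde a$. Then*
$$\langle y^k-\tilde x,\tilde s\rangle+\|r^k\|_{D_0}^2\le\langle\hat z^k-\tilde z,Jr^k\rangle. \tag{8}$$

*Proof* Cocoercivity gives
$$\langle y^k-\tilde x,Cx^k-C\tilde x\rangle\ge-\tfrac1{4c}\|r^k\|^2.$$
Add to this $\langle x^k-\tilde x,a^k-\tilde a\rangle\ge0$ and $\langle y^k-\tilde x,b^k-\tilde b\rangle\ge0$. By (6), the result is
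$$\langle y^k-\tilde x,Jr^k-\tilde s\rangle+\langle r^k,a^k-\tilde a\rangle\ge-\tfrac1{4c}\|r^k\|^2.$$
Since $y^k-\tilde x+J^{-1}(a^k-\tilde a)=\hat z^k-\tilde z-r^k$, this is (8). ∎

Let $Z:=\{x+J^{-1}a:\ a\in Ax,\ -a-Cx\in Bx\}$. For a fixed $z^*\in Z$, Lemma 4.1 shows that
$$\Delta_k:=\langle\hat z^k-z^*,Jr^k\rangle-\|r^k\|_{D_0}^2\ge0.$$
The next lemma is essentially Theorem 4.1(i) of Dong and Zhu (2022). We repeat their argument because we need constants that do not depend on $A$ and $B$.

**Lemma 4.2** *There is a $K$, depending only on $J,M,c,\varepsilon$, such that*
$$\|z^k-z^*\|_M^2\le2\|z^0-z^*\|_M^2,\qquad\sum_{k\ge0}\big(\|d^k\|^2+\|r^k\|^2+\Delta_k\big)\le K\|z^0-z^*\|^2. \tag{9}$$
*The sequences $x^k,y^k,a^k,b^k$ are bounded, and $x^k$ and $y^k$ converge weakly to the same solution of (1).*

*Proof* Put $\varphi_k:=\|z^k-z^*\|_M^2$ and $\lambda_k:=\theta_kt_k+(2-\theta_k)t_k^2$. The definition of $\gamma_k$ gives
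$$\varphi_{k+1}=\|\hat z^k-z^*\|_M^2-(\theta_k-1)\|d^{k+1}-t_kd^k\|_M^2-2\gamma_k\Delta_k.$$
We also have
$$\|\hat z^k-z^*\|_M^2=(1+t_k)\varphi_k-t_k\varphi_{k-1}+t_k(1+t_k)\|d^k\|_M^2,$$
$$\|d^{k+1}-t_kd^k\|_M^2\ge(1-t_k)\|d^{k+1}\|_M^2-t_k(1-t_k)\|d^k\|_M^2.$$
Consequently,
$$\varphi_{k+1}-\varphi_k\le t_k(\varphi_k-\varphi_{k-1})+\lambda_k\|d^k\|_M^2-(\theta_k-1)(1-t_k)\|d^{k+1}\|_M^2-2\gamma_k\Delta_k. \tag{10}$$

Let $E_k:=\varphi_k-t_k\varphi_{k-1}+\lambda_k\|d^k\|_M^2$. From (10), (4) and $t_k\le t_{k+1}$, we obtain
$$E_{k+1}\le E_k-\varepsilon\|d^{k+1}\|_M^2-2\gamma_k\Delta_k.$$
As $E_0=\varphi_0$, it follows that $\varphi_k\le\varphi_0+\varphi_{k-1}/2$. Hence $\varphi_k\le2\varphi_0$ and $E_k\ge-\varphi_0$. Summation and (7) give (9). Boundedness of the four sequences follows from (6) and the Lipschitz continuity of $(J+A)^{-1}$ and $C$.

By (10) and $t_k\le1/2$, the positive parts of $\varphi_{k+1}-\varphi_k$ are summable. Thus $\varphi_k$ converges for every $z^*\in Z$. Moreover,
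$$T(x^k,b^k,Cx^k)\ni(Jr^k,-r^k,0)\to0.$$
Since $T$ is maximal monotone, every weak cluster point $(x,a)$ of $(x^k,a^k)$ satisfies $a\in Ax$ and $-a-Cx\in Bx$. All weak cluster points of $z^k$ therefore lie in $Z$, and Opial's lemma gives $z^k\rightharpoonup z^\infty\in Z$. The only possible weak cluster point of $x^k$ is then the solution $(J+A)^{-1}Jz^\infty$. Finally, $x^k-y^k\to0$. ∎

**Theorem 4.1** *Suppose that Assumption 3.1 and condition (2) hold, and let $x^*$ be the weak limit of $x^k$.*

*(i) If $S$ is demiregular at $x^*$, and in particular if $S$ is uniformly monotone, then $x^k$ and $y^k$ converge strongly to $x^*$.*

*(ii) If $S$ is strongly monotone, then $\|x^k-x^*\|^2\le K\|r^k\|$. Hence*
$$\sum_{k\ge0}\|x^k-x^*\|^4<\infty,\qquad\min_{j\le k}\|x^j-x^*\|=o(k^{-1/4}).$$

*(iii) If $S$ is strongly monotone, then the averages $\bar x^N:=\sum_{k=0}^N\gamma_kx^k\big/\sum_{k=0}^N\gamma_k$ satisfy $\|\bar x^N-x^*\|=O(N^{-1/2})$.*

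*Proof* By (6), Lemma 4.2 and Lemma 2.2(ii), there are $(\tilde x^k,\tilde s^k)\in S$ with
$$\|x^k-\tilde x^k\|^2=\|Jr^k-\tilde s^k\|^2\le K\|r^k\|. \tag{11}$$

(i) Since $r^k\to0$, we have $\tilde x^k\rightharpoonup x^*$ and $\tilde s^k\to0$. Demiregularity gives $\tilde x^k\to x^*$, and the claim follows from (11).

(ii) Let $\mu$ be the modulus of $S$. Then $\|\tilde x^k-x^*\|\le\|\tilde s^k\|/\mu$. As $r^k$ is bounded, (11) gives $\|x^k-x^*\|^2\le K\|r^k\|$, and (9) gives the summability. For the last assertion, bound the minimum of the fourth powers by their mean over $k/2\le j\le k$.

(iii) By (7) and summation by parts,
$$M^{-1}J\sum_{k=0}^N\gamma_kr^k=z^0-z^{N+1}+\sum_{k=1}^N(t_k-t_{k-1})(z^N-z^{k-1}). \tag{12}$$
This is bounded in $N$, because $z^k$ is bounded and $t_k$ is nondecreasing and bounded. Let $\bar y^N$ be the average of the $y^k$ with the same weights. Then $\|\bar x^N-\bar y^N\|=O(1/N)$.

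The operator $S$ is maximal and strongly monotone, hence surjective. Take
$$\tilde s:=\tfrac\mu2(\bar y^N-x^*),\qquad\tilde x:=S^{-1}\tilde s.$$
Then $\|\tilde x-x^*\|\le\frac12\|\bar y^N-x^*\|$, so $\langle\bar y^N-\tilde x,\tilde s\rangle\ge\frac\mu4\|\bar y^N-x^*\|^2$. The pairs $(\tilde x,\tilde s)$ are bounded in $N$. By Lemma 2.2(i), the points $\tilde z$ in Lemma 4.1 can be chosen bounded as well. Multiplying (8) by $\gamma_k$ and summing, we find
$$\frac\mu4\|\bar y^N-x^*\|^2\sum_{k=0}^N\gamma_k\le\sum_{k=0}^N\gamma_k\Delta_k+\Big\langle z^*-\tilde z,\ J\sum_{k=0}^N\gamma_kr^k\Big\rangle.$$
The right-hand side is bounded by (9) and (12), and $\gamma_k\ge\gamma_->0$. ∎

If $\operatorname{dom}S$ has an interior point, then (2) holds automatically. In that case Theorem 4.1 applies to every splitting of $S$ that satisfies Assumption 3.1.

## 5 Two worst-case problems

We next show that the exponent four cannot be lowered and that (2) cannot be replaced by maximality of $S$. Both constructions start from a badly behaved run with $A=N_U$, where $U$ is a subspace. A convex hull then modifies $B$ so that the sum becomes strongly monotone while the run stays the same.

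The following change of variable removes the inertial term. Weights of this kind are used by Attouch and Cabot (2018).

**Lemma 5.1** *Put $\tau_k:=\sum_{j\ge k}t_kt_{k+1}\cdots t_j$, $w^k:=z^k+\tau_kd^k$ and $h_k:=(1+\tau_{k+1})\gamma_k$. Then $w^0=z^0$ and*
$$w^{k+1}=w^k-h_kM^{-1}Jr^k,\qquad\gamma_k\le h_k\le2\gamma_k,\qquad\|w^k-\hat z^k\|\le\tfrac12\|d^k\|.$$

*Proof* We have $\tau_k\le1$ and $\tau_k=t_k(1+\tau_{k+1})$. Insert (7) into $w^{k+1}=z^k+(1+\tau_{k+1})d^{k+1}$, and note that $w^k-\hat z^k=t_k\tau_{k+1}d^k$. ∎

For the first problem, regard the space $\ell^2$ of complex sequences indexed by $n\ge1$ as a real Hilbert space. Put
$$\mathcal H:=\ell^2\times\ell^2,\qquad U:=\ell^2\times\{0\},\qquad\omega_n:=2^{-n}/100,\qquad(\Omega p)_n:=i\omega_np_n.$$
The operator $\Omega$ is bounded and skew.

**Theorem 5.1** *Let $\alpha>0$, and let $(\rho_k)_{k\ge0}$ be nonnegative and nonincreasing with $\sum_k\rho_k^4<\infty$. There are a point $z^0$ and an everywhere defined maximal monotone operator $B$, bounded on bounded sets, with the following properties.*

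*(i) For $A=N_U$ and $C=0$, condition (2) holds. The sum has domain $U$ and is given by $S(p,0)=\{\alpha^{-1}(I+\Omega)p\}\times\ell^2$. It is strongly monotone, with zero $x^*=0$.*

*(ii) For $J=M=\alpha^{-1}I$ and all $c,\theta_k,t_k$ satisfying Assumption 3.1, Algorithm 3.1 started at $z^0$ has $\|x^k-x^*\|\ge\rho_k$ for every $k$.*

*Proof* We construct $\tilde B:=\alpha B$. In terms of this operator the method reads
$$x^k=P_U\hat z^k,\qquad(I+\tilde B)(y^k)\ni2x^k-\hat z^k,\qquad z^{k+1}=\hat z^k-\gamma_kr^k, \tag{13}$$
with $\gamma_k$ given by (5).

*Step 1: a slowly rotating mode.* For each $n$, define complex numbers by $\zeta_n^{-1}=\zeta_n^0=1$ and
$$\hat\zeta_n^k:=\zeta_n^k+t_k(\zeta_n^k-\zeta_n^{k-1}),\qquad\xi_n^k:=\frac{\hat\zeta_n^k}{1+i\omega_n},\qquad\zeta_n^{k+1}:=\hat\zeta_n^k-\gamma_k\,i\omega_n\xi_n^k.$$
This is Algorithm 3.1 in $\mathbb C$ for the operators $A=C=0$ and $B=i\omega_n/\alpha$. By (9), $|\zeta_n^k|\le\sqrt2$, so $|\xi_n^k|\le|\hat\zeta_n^k|\le3$.

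In the notation of this scalar run, $|r^k|\le3\omega_n$ and $\langle\hat\zeta_n^k,r^k\rangle=|r^k|^2\le9\omega_n^2$. Induction in (7) gives $|d^k|\le12\omega_n$. By Lemma 5.1, $|w^k-\hat\zeta_n^k|\le6\omega_n$ and
$$|w^{k+1}|^2\ge|w^k|^2-2h_k\langle w^k,r^k\rangle\ge|w^k|^2-8(9+18)\omega_n^2.$$
Since $w^0=1$ and $4^n\omega_n^2=10^{-4}$, we conclude that
$$|\hat\zeta_n^k|\ge\tfrac12\qquad(0\le k\le4^n). \tag{14}$$

*Step 2: the amplitudes.* Put
$$\beta_n:=4\rho_{4^{n-1}-1}^2+4^{-n},\qquad\sigma_n:=\sum_{j\ge n}(3/2)^{j-n}\beta_j.$$
Cauchy condensation shows that $(2^n\beta_n)\in\ell^2$. Since $2^n\sigma_n=\sum_{j\ge n}(3/4)^{j-n}2^j\beta_j$, Young's convolution inequality gives $(2^n\sigma_n)\in\ell^2$. Thus
$$\sigma_n\ge\beta_n>0,\qquad\sigma_{n+1}\le\tfrac23\sigma_n,\qquad R:=3\|(\sigma_n/\omega_n)_n\|<\infty.$$

Consider the closed convex set
$$X:=\big\{\big((\sqrt{\sigma_n}\,\xi_n)_n,\ (-i\sigma_n\xi_n)_n\big):\ |\xi_n|\le3\text{ for all }n\big\}.$$
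We claim that
$$\|p\|^2\le30\|u\|\qquad\text{for all }(p,u)\in X. \tag{15}$$
Indeed, $|p_n|^2\le\min\{9\sigma_n,\|u\|^2/\sigma_n\}$. By the geometric decay of $\sigma_n$, the indices with $\sigma_n\le\|u\|$ contribute at most $27\|u\|$, and the others at most $3\|u\|$.

*Step 3: the operator.* Let $G(p,u):=\frac12\|p\|^2+15\|u\|$, and let $g$ be the convex hull of $G$ and $\delta_X$:
$$g(x):=\inf\{(1-\lambda)G(x_1):\ x=(1-\lambda)x_1+\lambda x_2,\ \lambda\in[0,1],\ x_1\in\mathcal H,\ x_2\in X\}.$$
Then $g$ is convex, $0\le g\le G$, and $g=0$ on $X$. In particular, $g$ is continuous, and $\partial g$ is everywhere defined and bounded on bounded sets.

Suppose that $(p,0)=(1-\lambda)(p_1,u_1)+\lambda(p_2,u_2)$ with $(p_2,u_2)\in X$. Then $(1-\lambda)\|u_1\|=\lambda\|u_2\|$, and (15) gives
$$(1-\lambda)G(p_1,u_1)\ge\tfrac{1-\lambda}2\|p_1\|^2+\tfrac\lambda2\|p_2\|^2\ge\tfrac12\|p\|^2.$$
Hence $g(p,0)=\frac12\|p\|^2$, and every element of $\partial g(p,0)$ has first component $p$.

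Let $Y$ be the closed ball of radius $R$ about $0$ in $\ell^2$. The maximal monotone operator $\Omega+N_Y$ has bounded domain and is therefore surjective. It follows that
$$\tilde B(p,u):=\{\Omega p\}\times(\Omega+N_Y)^{-1}(u)+\partial g(p,u)$$
is maximal monotone, everywhere defined and bounded on bounded sets. Since $N_U=\{0\}\times\ell^2$ on $U$, this proves (i).

*Step 4: the run.* Put
$$z^k:=\Big((\sqrt{\sigma_n}\,\zeta_n^k)_n,\ \big(\tfrac{\sigma_n}{\omega_n}\zeta_n^k\big)_n\Big),\qquad p^k:=(\sqrt{\sigma_n}\,\xi_n^k)_n,\qquad v^k:=\big(-\tfrac{\sigma_n}{\omega_n}\xi_n^k\big)_n,$$
and $y^k:=(p^k,\Omega v^k)$. Then $y^k\in X$, so $0\in\partial g(y^k)$. Also $v^k\in Y$. Therefore $(\Omega p^k,v^k)\in\tilde B(y^k)$.

With $x^k=P_U\hat z^k$, direct substitution gives
$$y^k+(\Omega p^k,v^k)=2x^k-\hat z^k,\qquad r^k=\Big((\sqrt{\sigma_n}\,i\omega_n\xi_n^k)_n,\ \big(\tfrac{\sigma_n}{\omega_n}\,i\omega_n\xi_n^k\big)_n\Big).$$
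Thus these sequences satisfy (13), and $z^0$ does not depend on the parameters. Given $k$, choose $n$ with $4^{n-1}\le k+1<4^n$. By (14),
$$\|x^k\|\ge\sqrt{\sigma_n}\,|\hat\zeta_n^k|\ge\tfrac12\sqrt{\beta_n}\ge\rho_{4^{n-1}-1}\ge\rho_k.\qquad∎$$

Together, Theorems 4.1(ii) and 5.1 give an exact description for scalar metrics. A nonnegative nonincreasing sequence lies below the errors on some strongly monotone problem satisfying (2) if and only if it belongs to $\ell^4$. For instance, every iterate can have error at least $(k+2)^{-1/4}/\log(k+2)$.

The second problem is the minimization of a strongly convex function on a hyperplane.

**Theorem 5.2** *Let $\mathcal H$ be infinite-dimensional, and fix $J,M,c,(\theta_k),(t_k)$ satisfying Assumption 3.1(ii) and (iii). Let $U$ be a closed hyperplane through $0$. Let $f$ equal $+\infty$ outside $U$, and let $f|_U$ be finite, continuous and strongly convex, with value and Gâteaux derivative zero at $0$. Then there are a closed proper convex function $g$ and a point $z^0$ such that:*

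*(i) $g=f$ on $U$ and $N_U+\partial g=\partial f$, so this sum is maximal and strongly monotone;*

*(ii) Algorithm 3.1 with $A=N_U$, $B=\partial g$ and $C=0$, started at $z^0$, satisfies $x^k\rightharpoonup0$ and $\liminf_k\|x^k\|>0$.*

For $f=\frac12\|\cdot\|^2+\delta_U$, the sum is exactly $I+N_U$.

*Proof* Give $\mathcal H$ the inner product $\langle\cdot,J\cdot\rangle$, again written $\langle\cdot,\cdot\rangle$. This multiplies all subdifferentials by $J^{-1}$ and changes neither the hypotheses nor the conclusions. The method becomes
$$x^k=P_U\hat z^k,\qquad(I+\partial g)(y^k)\ni2x^k-\hat z^k,\qquad z^{k+1}=\hat z^k-\gamma_kWr^k. \tag{16}$$
Here $W:=M^{-1}J$ is self-adjoint and strongly monotone, and $\gamma_k\in[\gamma_-,\gamma_+]$ is computed from $\theta_k$ and $r^k$ as before.

*Step 1: a smooth auxiliary problem.* Let $e$ be a unit normal to $U$, and put
$$m:=\langle e,We\rangle,\qquad E:=\{e,We\}^\perp\subset U,\qquad W_E:=P_EW|_E.$$
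On $E$ we also use the equivalent inner product $[p,p']:=\langle p,W_E^{-1}p'\rangle$, with norm $|\cdot|$. Take $\psi,u,\delta$ from Lemma 2.1 for the space $(E,[\cdot,\cdot])$. In that space, let $\psi_\lambda$ be the Moreau envelope of $\psi$ with parameter $\lambda>0$, and let $G_\lambda$ be its gradient. Then $\psi_\lambda\ge0=\psi_\lambda(0)$, the map $G_\lambda$ is $\lambda^{-1}$-Lipschitz, and
$$G_\lambda(p)\in\partial\psi\big(p-\lambda G_\lambda(p)\big). \tag{17}$$

For $\eta>0$, define
$$g_0(x):=\eta\psi_\lambda(P_Ex)+\tfrac\kappa2\langle x,e\rangle^2,\qquad\kappa:=10m\gamma_+.$$
Run (16) with $g_0$ in place of $g$, starting from $z^0:=u(0)-e$. Put $v^k:=G_\lambda(P_Ey^k)$. Since $r^k=\hat z^k-x^k+\nabla g_0(y^k)$, we have $r^k\in\eta W_E^{-1}v^k+\mathbb Re$. The definition of $E$ then gives
$$P_EWr^k=\eta v^k,\qquad\langle Wr^k,e\rangle=m\langle r^k,e\rangle. \tag{18}$$

*Step 2: all the $y^k$ lie strictly on one side of $U$.* Put $\chi_k:=-\langle z^k,e\rangle$ and $\hat\chi_k:=-\langle\hat z^k,e\rangle$. By (16) and (18),
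$$\langle y^k,e\rangle=\frac{\hat\chi_k}{1+\kappa},\qquad\chi_{k+1}=\Big(1-\frac{m\gamma_k}{1+\kappa}\Big)\hat\chi_k,\qquad\chi_{-1}=\chi_0=1.$$
Suppose that $\chi_k\ge\frac34\chi_{k-1}>0$. Then $\hat\chi_k\ge(1-t_k/3)\chi_k\ge\frac56\chi_k$, and so $\chi_{k+1}\ge\frac9{10}\cdot\frac56\chi_k=\frac34\chi_k$. By induction,
$$\langle y^k,e\rangle>0\qquad\text{for all }k. \tag{19}$$

*Step 3: the run follows Baillon's curve.* Put $s_k:=\eta\sum_{j<k}h_j$, so that $s_k\to\infty$. Let $p(s)$ be the piecewise affine curve with $p(s_k)=P_Ew^k$. By Lemma 5.1 and (18), $p(0)=u(0)$ and $p'=-v^k$ on $(s_k,s_{k+1})$.

On this interval put $\ell(s):=P_Ey^k-p(s)$. As $P_Ey^k=P_E(\hat z^k-r^k)$, Lemma 5.1 gives $|\ell(s)|\le K(\|r^k\|+\|d^k\|)$. Applying (9) with $z^*=0$, we get
$$\int_0^\infty|\ell(s)|^2\,ds\le K\eta,$$
where $K$ is independent of $\lambda$ and $\eta$.

By (17) and the monotonicity of $\partial\psi$, we have $[P_Ey^k-\lambda v^k-u,\ v^k+u']\ge0$ almost everywhere. Therefore
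$$\begin{aligned}\frac12\frac{d}{ds}|p-u|^2&=-[p-u,\ v^k+u']\\&\le[\ell+\lambda u',\ v^k+u']-\lambda|v^k+u'|^2\\&\le\frac{|\ell+\lambda u'|^2}{4\lambda}\le\frac{|\ell|^2}{2\lambda}+\frac\lambda2|u'|^2.\end{aligned}$$
Integration yields
$$\sup_{s\ge0}|p(s)-u(s)|^2\le\frac{K\eta}\lambda+\lambda\int_0^\infty|u'|^2.$$
Choose first $\lambda$ and then $\eta$ so small that the right-hand side is at most $\delta^2/9$ and that
$$\frac\eta{2\lambda}|P_Ex|^2\le f(x)\qquad(x\in U). \tag{20}$$
The second requirement can be met because $f$ is strongly convex with minimum $f(0)=0$.

No subsequence of $p(s_k)$ converges strongly. Its limit $\bar p$ would satisfy $|\bar p|\ge2\delta/3$, because $|u(s_k)|\ge\delta$. It would also satisfy $|\bar p|\le\delta/3$, because $u(s_k)\rightharpoonup0$. Since $P_Ex^k-p(s_k)=P_E(\hat z^k-w^k)\to0$, no subsequence of $x^k$ converges strongly either.

By Lemma 4.2, $x^k$ and $y^k$ converge weakly to a minimizer $x^\infty$ of $g_0$ on $U$. Thus $P_Ex^\infty$ minimizes $\psi_\lambda$, and (20) gives $g_0(x^\infty+x)\le f(x)$ for $x\in U$. Replace $g_0$ by $g_0(x^\infty+\cdot)$, and subtract $x^\infty$ from $z^k,x^k,y^k$. Since $x^\infty\in U$, relations (16) and (19) are preserved. We now have
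$$0\le g_0\le f,\qquad x^k\rightharpoonup0,\qquad y^k\rightharpoonup0,\qquad\liminf_k\|x^k\|>0. \tag{21}$$

*Step 4: the function $g$.* Let $g_1$ equal $f$ on $U$, equal $g_0$ at the points $y^k$, and equal $+\infty$ elsewhere. This is consistent by (19). Put $g:=g_1^{**}$.

From $g_0\le g_1$ we obtain $g_0\le g\le g_1$. Hence $g$ is proper, $g(y^k)=g_0(y^k)$, and $\nabla g_0(y^k)\in\partial g(y^k)$. The run for $g$ is therefore the same as the run for $g_0$, and (21) proves (ii).

*Step 5: the exact sum rule.* For $\xi\in U$ and $\nu\ge0$,
$$g^*(\xi-\nu e)=\max\Big\{f^*(\xi),\ \sup_k\big(\langle\xi,y^k\rangle-\nu\langle e,y^k\rangle-g_0(y^k)\big)\Big\}.$$
We claim that for every $\xi\in U$ there is a $\nu\ge0$ with
$$g^*(\xi-\nu e)=f^*(\xi). \tag{22}$$
For $\xi=0$, take $\nu=0$ and use $f^*(0)=0$ and $g_0\ge0$. For $\xi\ne0$, we have $f^*(\xi)>0$, because $f(t\xi)=o(t)$ as $t\downarrow0$. Since $y^k\rightharpoonup0$, only finitely many $k$ satisfy $\langle\xi,y^k\rangle>f^*(\xi)$. By (19), a large $\nu$ brings these terms below $f^*(\xi)$ and increases none of the others. This proves (22).

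For $x,\xi\in U$, (22) gives $g(x)\ge\langle\xi,x\rangle-f^*(\xi)$. Taking the supremum over $\xi$ shows that $g\ge f$ on $U$, and hence $g=f$ there. In particular, $N_U+\partial g\subset\partial f$.

Conversely, let $s\in\partial f(x)$. Then $\xi:=P_Us$ also lies in $\partial f(x)$. With $\nu$ from (22),
$$g(x)+g^*(\xi-\nu e)=f(x)+f^*(\xi)=\langle\xi-\nu e,x\rangle.$$
Thus $\xi-\nu e\in\partial g(x)$, and $s\in\partial g(x)+\mathbb Re=\partial g(x)+N_U(x)$. This proves (i). ∎

In this example $\operatorname{cone}(\operatorname{dom}B-\operatorname{dom}A)$ is a closed half-space. So the words "linear subspace" in (2) cannot be weakened to "convex cone", even when the sum is maximal.

## 6 Comparisons with existing results

We compare the three theorems with the closest results known to us.

*Sufficient conditions.* Dong and Zhu (2022), Davis and Yin (2017) and Liu et al. (2023) obtain strong convergence from uniform monotonicity, or a related property, of an individual operator. Dao and Phan (2019) assume that the monotonicity moduli of two operators have a positive sum, which again makes one of them strongly monotone. Linearity of the operators is another sufficient condition; see Dao et al. (2026). Theorem 4.1 asks for none of these properties. It does require (2), and Theorem 5.2 shows that this requirement cannot simply be dropped.

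*Rates.* When a summand is strongly monotone, Davis and Yin (2017, Sect. 1.2 of the arXiv version) bound the error by $o(k^{-1/4})$ for the last iterate, $o(k^{-1/2})$ for the best iterate and $O(k^{-1/2})$ for averages. In their setting, with scalar metrics, $\alpha<2c$ and no inertia, one has $\|r^k\|=o(k^{-1/2})$. Theorem 4.1 therefore recovers the first and third bounds from (2) and strong monotonicity of the sum alone. Theorem 5.1 shows that the second bound is then false, and that the exponent in the first is optimal. On that example, averages can be polynomially faster than the best iterate.

*Counterexamples.* In the example of Bùi and Combettes (2020), which builds on Hundal (2004), the sum coincides with one of the summands. It is maximal but not uniformly monotone.

Bùi et al. (2026) use the normal cones of a subspace and a cone that meet only at $0$. That sum is vacuously strongly monotone, but no such example can have a maximal sum. Indeed, maximality would mean $A(0)+B(0)=\mathcal H$. The open mapping theorem of Robinson (1972) would then give $x^k=a+b$ with $a\in A(0)$, $b\in B(0)$ and $\|b\|\le K\|x^k\|$. It would follow that
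$$\|x^k\|^2=\langle x^k,a\rangle+\langle y^k,b\rangle+\langle r^k,b\rangle\le K\|r^k\|\,\|x^k\|,$$
and so $x^k\to0$.

To our knowledge, Theorem 5.2 is the first example in which the sum is both maximal and strongly monotone. The idea of transferring Baillon's example to a discrete method is due to Güler (1991). The new part is the modification in Steps 4 and 5, which keeps the run and prescribes the sum.

## 7 An application

Finally, we turn to the linearly composed inclusion

$$0\in S(x):=Cx+Ax+Q^*B(Qx-q), \tag{23}$$

with data as in Lemma 2.2. Dong and Zhu (2022, Algorithm 6.1) solve it by applying Algorithm 3.1 in $\mathcal H\times\mathcal G$ to
$$\mathbf C(x,u):=(Cx,0),\qquad\mathbf A(x,u):=Ax\times B^{-1}u,\qquad\mathbf B(x,u):=(Q^*u,\ q-Qx).$$
The linear part of $\mathbf B$ is skew. Their strong convergence theorem therefore needs both $A$ and $B^{-1}$ to be uniformly monotone. For the primal variable, a hypothesis on (23) itself suffices.

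**Theorem 7.1** *Suppose that (3) holds and that (23) has a solution. Apply Algorithm 3.1 to $\mathbf C,\mathbf A,\mathbf B$, with parameters satisfying Assumption 3.1(ii) and (iii). Let $(x^k,u^k)$ be the output of the first resolvent step. If $S$ is demiregular at each of its zeros, then $x^k$ converges strongly to a solution $x^*$ of (23). If $S$ is strongly monotone, then $\sum_k\|x^k-x^*\|^4<\infty$.*

*Proof* The zeros of $\mathbf C+\mathbf A+\mathbf B$ project onto the zeros of $S$. By Lemma 4.2, $x^k$ converges weakly to a zero $x^*$ of $S$, and the residuals $\mathbf r^k$ are square summable.

Let $(a^k,\xi^k)\in\mathbf A(x^k,u^k)$ be the vector given by (6). Then $(x^k,a^k)\in A$ and $(\xi^k,u^k)\in B$, and these pairs are bounded. Since $\mathbf B$ is Lipschitz continuous, (6) also gives
$$\|Cx^k+a^k+Q^*u^k\|+\|Qx^k-q-\xi^k\|\le K\|\mathbf r^k\|.$$
Lemma 2.2(ii) provides $(\tilde x^k,\tilde s^k)\in S$ with $\|x^k-\tilde x^k\|^2+\|\tilde s^k\|^2\le K\|\mathbf r^k\|$. Both assertions now follow as in Theorem 4.1(i) and (ii). ∎

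For example, let $B=N_{\{0\}}$, let $A$ be everywhere defined, and let $Q$ have closed range containing $q$. Then (3) holds, and it is enough that $C+A$ be strongly monotone on the feasible set $\{x:Qx=q\}$.

## 8 Conclusions

Under the Attouch–Brezis condition, the uniform monotonicity that Dong and Zhu require of a summand may be required of the sum instead. For a strongly monotone sum, the errors are fourth-power summable, this is optimal, and averaging gives the rate $O(k^{-1/2})$. If the domain condition is replaced by maximality of the sum, strong convergence can fail in infinite dimensions for every admissible choice of parameters.

The operator $B$ in Theorem 5.1 has a skew part. We make no claim that the exponent four is optimal when $A$, $B$ and $C$ are all subdifferentials.
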